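# The Complexity of Efficient Inference in Finite-State Nested Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient influence function of a nested Markov model is an orthogonal projection. The known general formula for it inverts a Gram matrix that grows with the state spaces. We show that, on a fixed graph with bounded densities, the cost need not depend on the state spaces at all.

Fix any acyclic directed mixed graph, and suppose the density lies between $1/B$ and $B$ relative to a product measure that can be sampled. Consider the identified mean of a bounded outcome under a node, edge or path-specific intervention whose assigned values have reference mass at least $1/B$. A randomized algorithm evaluates its efficient influence function at any given point with no bias, and with variance and expected cost at most $B^c$. The exponent $c$ depends only on the graph and the intervention. Given a bounded pilot density with $L_2$ error $o_p(n^{-1/4})$, inside the model or not, this yields an efficient estimator at expected cost $O(nL_n)$, for any $L_n\to\infty$.

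Neither the density bound nor the fixed graph can be dropped. Without a density bound, approximating the efficiency bound is PSPACE-complete on a four-vertex graph with one Verma constraint. With one, that graph requires order $\sqrt B$ density evaluations. On growing graphs, exponentially many evaluations of the outcome function are required even at the uniform law.

## 1. Introduction

Hidden variables impose equality constraints on an observed law, and these constraints can lower the variance with which a causal effect is estimated. To realize the gain, one must project an influence function onto the tangent space of the constrained model. This paper asks what that projection costs.

Constraints beyond conditional independence go back to Robins [23] and to Verma and Pearl [24]. The nested Markov model of an acyclic directed mixed graph (ADMG) collects them [22]. On finite state spaces it has a smooth parameterization [13] and the same dimension as the hidden-variable model [12]. Efficient influence functions are explicit for mb-shielded graphs, whose constraints are those of a directed acyclic graph (DAG) [5]. Recent work describes tangent-space geometry under conditional independences [20] and under Verma constraints [19].

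Our starting point is Wei [25], who gives the efficient influence function on every finite-state ADMG. His formula inverts one Gram matrix per district, with a row for every parameter of that district. Section 9 of [25] leaves scalable computation on larger state spaces open.

Existing automatic methods do not close this gap. They use numerical differentiation [10, 15], compose known differentiable primitives [18], or solve a Fisher information system in the parameters of a fitted model [2]. To our knowledge, none of them bounds the cost of the nested Markov projection independently of the number of states.

All state spaces below are finite, but their size is unrestricted. Measurements recorded to any finite precision are therefore covered, even when the probability table could never be stored. The projection is the solution of a linear system indexed by that table, and we evaluate one coordinate of the solution while reading a bounded expected number of entries. The main obstacle is cancellation. A random walk through the system can have exponentially growing variance, and averaging at every step creates an exponentially growing tree. We average at every step, but arrange that the whole tree lies in a small product grid.

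**Contributions.**

(i) *Projection from a retraction (Theorem 3.2).* Section 3.3 of [25] observes that recovering coordinates and synthesizing a score gives an oblique retraction, which is not the efficient projection. We convert a centered version of it into the projection. On a fixed graph with bounded densities, the resulting series converges at a geometric rate free of the state spaces.

(ii) *Constant-time unbiased evaluation (Theorem 4.3).* Under the same conditions, the efficient influence function can be evaluated without bias at any point. The variance and expected cost are polynomial in the density bound and independent of the state spaces. This is the main result.

(iii) *Efficient estimation in almost linear time (Theorem 5.1).* The algorithm converts a bounded, sufficiently accurate pilot density into an efficient estimator. The pilot need not satisfy any constraint of the model, and the state spaces may grow arbitrarily with the sample size.

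(iv) *Two barriers (Theorems 6.1 and 6.2).* Polynomial dependence on the density bound is necessary, and without a bound the problem is PSPACE-complete. Exponential dependence on the number of vertices is also necessary.

Several tools are borrowed. The passage from an oblique to an orthogonal projection is the identity of Kerzman and Stein [17]. Monte Carlo summation of a Neumann series is due to von Neumann and Ulam [14], and we use the random truncation of [7, 21]. Local solvers for diagonally dominant systems appear in [3], and random sub-arrays are used for dense quadratic programs in [16]. The lower bounds use the permutation programs of [4, 9] and a Gaussian comparison in the spirit of [1].

**Organization.** Section 2 fixes the model and the measure of cost. Sections 3 and 4 derive the projection formula and the algorithm. Section 5 constructs the estimator, Section 6 states the lower bounds, and Section 7 discusses what remains open. All proofs are in Appendix A.

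## 2. Finite-state nested Markov setup

### 2.1. Kernels and tangent spaces

Let $\mathcal G$ be an ADMG on $V$. For $C\subseteq V$, write $\operatorname{pa}(C)$ for the union of the parent sets of its vertices. The *districts* of $C$ are the bidirected components of the subgraph induced on $C$. Write $H(C)$ for the vertices of $C$ that have no child in $C$.

A set is *reachable* if it is obtained from $V$ by repeatedly deleting a vertex of $H(C)$ or passing to a district. A reachable set with exactly one district is *intrinsic*.

Each vertex $v$ has a finite state space $\mathcal X_v$ and a strictly positive reference law $\mu_v$. Put $\mathcal X=\prod_v\mathcal X_v$, $\mu=\bigotimes_v\mu_v$ and $N=|\mathcal X|$. The operator $E_v$ integrates out $x_v$ under $\mu_v$, and $E_S=\prod_{v\in S}E_v$. We write $\|\cdot\|_r$ for the norm of $L_r(\mu)$, and identify a law $P$ with its density $p=dP/d\mu$.

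We use the following form of the strictly positive nested Markov model $\mathcal N_+(\mathcal G)$; see [13, Definition 3.3 and Theorem 5.4] and [25, Proposition 2.1]. A density $p$ belongs to $\mathcal N_+(\mathcal G)$ if and only if there are strictly positive functions $q_C$, indexed by the reachable sets, such that:

- **(K0)** $q_\varnothing=1$, $q_V=p$, and $q_C$ depends only on $x_{C\cup\operatorname{pa}(C)}$;
- **(K1)** $q_C=\prod_Dq_D$, where $D$ ranges over the districts of $C$;
- **(K2)** $E_vq_C=q_{C\setminus\{v\}}$ for every $v\in H(C)$.

The tangent space $\mathcal T_P$ consists of the scores $\dot p/p$ of differentiable paths through $P$ in $\mathcal N_+(\mathcal G)$. Write $\Pi_P$ for the orthogonal projection onto $\mathcal T_P$ in $L_2(P)$.

For $B\ge2$, define

$$\mathcal P_B=\{p:\mathcal X\to[1/B,B]\},\qquad \mathcal N_B(\mathcal G)=\mathcal N_+(\mathcal G)\cap\mathcal P_B .$$

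Members of $\mathcal P_B$ need not integrate to one.

### 2.2. Expressions and targets

**Definition 2.1.** An *expression* is a finite formula built from $p$, constants, and fixed input functions bounded by $B$. The permitted operations are sums, products, the operators $E_v$, and reciprocals. A reciprocal may be applied only to a subformula built from $p$ by products, reciprocals and the $E_v$.

A *word* is a finite composition of operators, each of which is an $E_v$ or multiplication by an expression. A *word operator* is a finite sum of words.

The formulas we use depend on the graph and the target, but never on the state spaces. **Throughout, $K$ denotes a quantity $B^c$, where $c$ depends only on the graph and these formulas.** Its value may change between occurrences.

For each reachable $C$, fix one sequence of deletions and district steps leading from $V$ to $C$. Start from $\tilde q_V=p$, and along the sequence apply

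$$\tilde q_{S\setminus\{v\}}=E_v\tilde q_S,\qquad 
\tilde q_D=\prod_{v\in D}\frac{E_{S_{>v}}\tilde q_S}{E_{S_{\ge v}}\tilde q_S}. \tag{2.1}$$

Here $D$ is a district of $S$, and the subscripts refer to a fixed topological order. This defines an expression $\tilde q_C$, which equals $q_C$ on the model [13, Proposition 3.6].

A *target* is a functional $\Psi(p)=\int\psi_p\,d\mu$, where $\psi_p$ is an expression. This covers the node, complete-source edge and compatible path-specific means of [25, Section 5]. Under the identification hypotheses stated there, each has the form

$$\Psi(P)=\int g\prod_{D}q_D\big|_{x_w=a_{w,D}}\,d\mu .\tag{2.2}$$

The product is over a fixed collection of intrinsic sets, and each treatment parent $w$ of $D$ is set to an assigned value $a_{w,D}$. We assume that $|g|\le1$ and $\mu_w(a_{w,D})\ge1/B$. Substituting $x_w=a$ amounts to multiplying by the input $\mathbf 1\{x_w=a\}/\mu_w(a)$ and applying $E_w$. Replacing $q_D$ by $\tilde q_D$ therefore makes (2.2) a target.

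**Lemma 2.2 (Calculus of expressions).** *Let $w$ be an expression and $W$ a word operator. Let $p,p'\in\mathcal P_B$ and $\Delta=\|p'-p\|_2$.*

1. *We have $\|w_p\|_\infty\le K$, and $W_p$ has norm at most $K$ on $L_2(\mu)$ and on $L_\infty(\mu)$. Its $L_2(\mu)$ adjoint $W_p^\dagger$ is obtained by reversing every word.*
2. *The differential $\mathbb Dw_p$ of $p\mapsto w_p$ is a word operator.*
3. *For every function $h$,*

$$\|w_{p'}-w_p\|_2\le K\Delta,\qquad \|w_{p'}-w_p-\mathbb Dw_p[p'-p]\|_1\le K\Delta^2,$$

$$\|(W_{p'}-W_p)h\|_2\le K\Delta\|h\|_\infty .$$

The gradient $\gamma_p=(\mathbb D\psi_p)^\dagger1$ is thus an expression, and $\mathbb D\Psi_p[h]=\int\gamma_ph\,d\mu$. At a model law, the efficient influence function and the efficiency bound are

$$\phi_P^{\rm eff}=\Pi_P\gamma_p,\qquad \sigma^2(P)=\int p\,(\phi_P^{\rm eff})^2\,d\mu .$$

### 2.3. Cost

Algorithms know $\mathcal G$ and $B$. Each of the following costs one unit:

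- an arithmetic operation on real numbers, or a comparison;
- a draw of a uniform random number, or of a state from some $\mu_v$;
- an evaluation of $p$, or of an input function, at one point.

No margin, conditional expectation or kernel is supplied. Theorem 6.1(a) alone uses the Turing model instead.

## 3. From retraction to projection

We use a centered variant of the recursive-head coordinates of [13]. For intrinsic $C$, put

$$f_C=E_{V\setminus(C\cup\operatorname{pa}(C))}\prod_{v\in H(C)}(I-E_v)\,\tilde q_C .$$

Define $\hat q_C$ for reachable $C$ by induction on $|C|$. Set $\hat q_\varnothing=1$. If $C$ has several districts, set $\hat q_C=\prod_D\hat q_D$. If $C$ is intrinsic, set

$$\hat q_C=f_C+\sum_{\varnothing\ne S\subseteq H(C)}(-1)^{|S|+1}\hat q_{C\setminus S}. \tag{3.1}$$

Then $\rho(p):=\hat q_V$ is an expression. For every $p\in\mathcal P_B$, define word operators

$$R_pf=p^{-1}\,\mathbb D\rho_p[pf],\qquad R_p^*=(\mathbb D\rho_p)^\dagger,\qquad A_p=R_p-R_p^* .$$

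The operator $R_p^*$ is the adjoint of $R_p$ in $L_2(p\mu)$. Hence $A_p$ is skew-adjoint there, whether or not $p$ is in the model.

**Proposition 3.1 (Centered retraction).** *If $P\in\mathcal N_+(\mathcal G)$, then $\rho(p)=p$, and $R_p$ is idempotent with range $\mathcal T_P$.*

**Theorem 3.2 (Projection formula).** *There is a number $\eta=1/K$, computable from $\mathcal G$ and $B$, with the following properties. Put $M_p=(1-\eta)I+\eta A_p$ and $\theta=1-\eta/4$.*

1. *For every $p\in\mathcal P_B$, every $h$ and every $j\ge0$,*

$$\|M_p^jh\|_\infty\le K\theta^j\|h\|_\infty,\qquad (I-A_p)^{-1}=\eta\sum_{j\ge0}M_p^j .$$

2. *For every $P\in\mathcal N_B(\mathcal G)$,*

$$\Pi_P=(I-A_p)^{-1}R_p^*. \tag{3.2}$$

A word can be applied to a full table in $O(N)$ operations. For $|f|\le B$ and $0<\delta\le1$, truncating the series therefore gives every entry of $\Pi_Pf$ to within $\delta$ in $KN\log(2/\delta)$ operations. No Gram matrix is formed. The next section removes the factor $N$ for a single entry.

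## 4. Unbiased evaluation in constant time

**Definition 4.1.** A function $h$ on $\mathcal X$ is *simulable* if one randomized routine, given any $x$, returns a value $\hat h(x)$ such that

$$\mathbb E\hat h(x)=h(x),\qquad \mathbb E\hat h(x)^2\le K,\qquad \mathbb E(\text{cost})\le K .$$

Averaging independent runs reduces the variance to $1/m$ at expected cost $Km$.

**Lemma 4.2 (Closure).** *Sums and products of two simulable functions are simulable. If $h$ is simulable, so is $E_vh$, and so is $1/h$ when $h\ge1/K$. In particular, every expression is simulable for $p\in\mathcal P_B$.*

This lemma does not reach (3.2). The series has unbounded depth, and each further use of the lemma multiplies the cost or the variance. We handle the series by a different construction.

Fix an integer $m=K$, chosen in the proof. A *random copy* $\widehat M$ of $M_p$ is made by two replacements in each word of $A_p$:

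- each factor $E_v$ becomes the average over $m$ fresh draws from $\mu_v$, the same draws being used at every point;
- each multiplier becomes a random function whose values are unbiased with variance at most $1/m$, and are generated when first needed.

All factors are randomized independently. Given a simulable $h$ and a point $x$, the algorithm has four steps.

1. Draw $J$ with $\operatorname{pr}(J\ge j)=\theta^j$.
2. Draw independent random copies $\widehat M_1,\ldots,\widehat M_J$.
3. Let $\mathcal Y_v$ consist of $x_v$ and the states of $v$ drawn for the averages in step 2. Put $\mathcal Y=\prod_v\mathcal Y_v$.
4. On $\mathcal Y$, compute $h_0=\hat h$ and $h_j=\widehat M_jh_{j-1}$. Return $\eta\sum_{j=0}^J\theta^{-j}h_j(x)$.

Each average changes one coordinate to a value in $\mathcal Y_v$. Step 4 therefore never leaves the grid $\mathcal Y$, whose size is polynomial in $J$.

**Theorem 4.3 (Constant-time evaluation).** *Fix an ADMG $\mathcal G$ and a target. The following hold with constants independent of the finite state spaces and of the reference laws.*

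1. *If $p\in\mathcal P_B$ and $h$ is simulable, then $(I-A_p)^{-1}h$ is simulable by the algorithm above.*
2. *If $P\in\mathcal N_B(\mathcal G)$, then $\phi_P^{\rm eff}$ is simulable, as is $\Pi_Pf$ for any input $|f|\le B$. That is, at every point the output is exactly unbiased, and its second moment and expected cost are at most $B^c$.*

**Corollary 4.4 (Efficiency bound).** *For $P\in\mathcal N_B(\mathcal G)$ and $0<\delta\le1$, the bound $\sigma^2(P)$ can be computed to within $\delta$, with probability at least $3/4$, at expected cost $K\delta^{-2}$.*

## 5. Consequences for efficient estimation

The one-step estimator of [25] starts from a fitted law inside the model. Finding such a law is itself a computational problem. We avoid it by carrying a Lagrange multiplier for the constraint $p=\rho(p)$.

For any $p\in\mathcal P_B$, define

$$u_p=(I-A_p)^{-1}R_p^*\gamma_p,\qquad \lambda_p=\gamma_p-u_p,\qquad \phi_p=u_p+R_p^*\lambda_p,$$

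$$b_p=\int\big[\psi_p-\lambda_p\{p-\rho(p)\}-p\,\phi_p\big]\,d\mu .$$

On the model, $\phi_p=\phi_P^{\rm eff}$ and $b_p=\Psi(P)$. For every $p\in\mathcal P_B$, the function $\phi_p$ and the constant $b_p$ are simulable, by Lemma 4.2 and Theorem 4.3.

Let $\hat p\in\mathcal P_B$ be a pilot, and let $X_1,\ldots,X_n$ be observations with empirical law $\mathbb P_n$. Let $Y_i$ be the average of $L$ independent simulations of $b_{\hat p}+\phi_{\hat p}(X_i)$. Define

$$\widehat\Psi=\frac1n\sum_{i=1}^nY_i .$$

**Theorem 5.1 (Randomized one-step estimator).** *Let $X_1,\ldots,X_n$ be i.i.d. from $P_0\in\mathcal N_B(\mathcal G)$. Let $\hat p\in\mathcal P_B$ be fixed, and put $\Delta=\|\hat p-p_0\|_2$. Then $\widehat\Psi$ has expected cost at most $KnL$, and*

$$\mathbb E\big\{\widehat\Psi-\Psi(P_0)-\mathbb P_n\phi_{P_0}^{\rm eff}\big\}^2\le K\Big(\Delta^4+\frac{\Delta^2}{n}+\frac1{nL}\Big).\tag{5.1}$$

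**Corollary 5.2 (Arbitrarily growing state spaces).** *Fix $\mathcal G$, $B$ and the formula of the target. Let the state spaces, the inputs and $P_0\in\mathcal N_B(\mathcal G)$ vary with $n$. Split the sample in half, and compute the $Y_i$ of each half from a pilot in $\mathcal P_B$ fitted on the other half. If both pilots have $\Delta=o_p(n^{-1/4})$ and $L=L_n\to\infty$, then*

$$\widehat\Psi-\Psi(P_0)=\mathbb P_n\phi_{P_0}^{\rm eff}+o_p(n^{-1/2}).$$

*The sample variance of the $Y_i$ equals $\sigma^2(P_0)+o_p(1)$. If $\sigma^2(P_0)$ is bounded away from zero, Wald intervals are asymptotically valid. Apart from fitting the pilots, the expected cost is $O(nL_n)$.*

The second-order form of (5.1) is that of standard one-step theory [6]. What is new is the cost. Exact unbiasedness is what makes it possible: simulation errors average out over observations, so $L_n$ may grow arbitrarily slowly.

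## 6. Two barriers

For a DAG, the projection is

$$\Pi_Pf=\sum_v\big[\mathbb E_P\{f\mid X_v,X_{\operatorname{pa}(v)}\}-\mathbb E_P\{f\mid X_{\operatorname{pa}(v)}\}\big].$$

If conditional laws can be sampled, $2|V|$ evaluations of a bounded $f$ give an unbiased value, with no density bound. The next two theorems show that bidirected edges destroy both features of this calculation. All reference laws in this section are uniform.

### 6.1. Unbounded densities

Let $\mathcal G_\star$ have the edges

$$X_1\to X_2\to X_3\to X_4,\qquad X_1\to X_3,\qquad X_2\leftrightarrow X_4 .$$

Its only restriction is the Verma constraint that $\sum_{x_2}\operatorname{pr}(x_2\mid x_1)\operatorname{pr}(x_4\mid x_1,x_2,x_3)$ does not depend on $x_1$. Take $X_1$ and $X_3$ binary. The target is $\mathbb E\{g(X_4)\mid\operatorname{do}(X_3=0)\}$, with $|g|\le1$.

The *gap problem* is to decide whether $\sigma^2(P)\le0.4$ or $\sigma^2(P)\ge0.7$, given that one of the two holds.

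**Theorem 6.1 (One Verma constraint).**

*(a) Let the sizes of the state spaces be given in binary, and let Boolean circuits compute the rational values of $p$ and $g$. Under the promise $P\in\mathcal N_+(\mathcal G_\star)$, the gap problem is PSPACE-complete. It remains hard when $P$ is the margin of a hidden-variable DAG with projection $\mathcal G_\star$, all margins of $P$ are computable in polynomial time, and all its conditional laws can be sampled in expected polynomial time.*

*(b) Let $L$ be a power of two and $B=2^{25}L^2$. Suppose an algorithm solves the gap problem on $\mathcal N_B(\mathcal G_\star)$, for all state spaces, with probability at least $3/4$. Then on some instance its expected number of evaluations of $p$ and draws from $P$ is at least $L/2\ge2^{-14}\sqrt B$.*

Together with Corollary 4.4, this shows that the cost on $\mathcal G_\star$ lies between two positive powers of $B$, up to constant factors.

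### 6.2. Growing graphs

**Theorem 6.2 (Exponential dependence on the graph).** *For every sufficiently large $k$, there is a bidirected graph on $6k$ ternary variables, of maximum degree four, with the following property. Let $P$ be uniform, and let the target be $\mathbb E_Pg(X_V)$. Suppose an algorithm computes $\sigma^2(P)$ to within $1/200$ with probability at least $3/4$, for every $|g|\le1$. Then it makes more than $1.1^k$ evaluations of $g$ in the worst case.*

## 7. Discussion

**What the theory establishes.** Three quantities could govern the cost of efficient inference in a nested Markov model, and they behave differently. Given a fixed graph and a density bound, the size of the state spaces is irrelevant. The density bound enters polynomially, and on $\mathcal G_\star$ it must. The number of vertices must enter at least exponentially in the worst case.

**Limits and extensions.** The upper and lower bounds agree in form only. We have not optimized the exponent $c$, and the proof gives a large one. In particular, our dependence on the graph is not shown to be singly exponential, and we make no claim about running times in practice. The upper bounds count real arithmetic at unit cost. Corollary 5.2 takes the pilot as given, and its rate assumption requires structure when $N$ is large relative to $n$. Theorem 6.1 concerns one graph. It would be useful to know whether the same hardness holds for every graph whose nested Markov model is not a DAG model.

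## Appendix A. Supporting theory and proofs

### A.1. Proofs in Section 2

**Proof of Lemma 2.2.** A subformula built from $p$ by products, reciprocals and the $E_v$ lies between $1/K$ and $K$. Every reciprocal is therefore bounded, and induction on the formula gives $\|w_p\|_\infty\le K$. Each $E_v$ is a contraction on every $L_r(\mu)$ and is self-adjoint on $L_2(\mu)$. This proves part 1.

Part 2 follows from the rules

$$\mathbb D(ww')=w\,\mathbb Dw'+w'\,\mathbb Dw,\qquad \mathbb D(1/w)=-w^{-2}\,\mathbb Dw,\qquad \mathbb D(E_vw)=E_v\,\mathbb Dw .$$

For part 3, the segment from $p$ to $p'$ lies in $\mathcal P_B$. Let dots denote derivatives along it. Part 2 gives $\|\dot w\|_2\le K\Delta$.

The second derivative of a product or reciprocal is a sum of terms of two kinds. One is a bounded function times the second derivative of a subformula. The other is a bounded function times two first derivatives. Induction and the Cauchy–Schwarz inequality give $\|\ddot w\|_1\le K\Delta^2$. Integrating along the segment proves the first two bounds.

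For the last bound, change the multipliers of each word one at a time. The factors to the right of the changed multiplier send $h$ to a function bounded by $K\|h\|_\infty$. The difference of the two multipliers has $L_2$ norm at most $K\Delta$. The factors to its left are bounded on $L_2(\mu)$. ∎

### A.2. Proofs in Section 3

**Proof of Proposition 3.1.**

*Step 1: the synthesized functions satisfy (K0)–(K2) for every positive $p$, with $\hat q_V=\rho(p)$.* Property (K1) holds by definition. The dependence clause of (K0) follows by induction from the definition of $f_C$. We prove (K2) by induction on $|C|$. Let $v\in H(C)$.

Suppose first that $C$ has several districts. Only the factor of the district $D$ containing $v$ depends on $x_v$, and $v\in H(D)$. The induction hypothesis for $D$ and (K1) give the claim.

Suppose next that $C$ is intrinsic. Then $E_vf_C=0$. If $v\in S$, the function $\hat q_{C\setminus S}$ does not depend on $x_v$. If $v\notin S$, the induction hypothesis applies to $C\setminus S$. In both cases $E_v\hat q_{C\setminus S}=\hat q_{C\setminus(S\cup\{v\})}$.

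Now apply $E_v$ to (3.1). For each nonempty $S$ not containing $v$, the terms indexed by $S$ and $S\cup\{v\}$ cancel. The remaining term is $\hat q_{C\setminus\{v\}}$.

*Step 2: the model is fixed.* On the model, $\tilde q_C=q_C$. Properties (K0) and (K2) give

$$f_C=\sum_{S\subseteq H(C)}(-1)^{|S|}q_{C\setminus S}.$$

Induction in (3.1) then gives $\hat q_C=q_C$ for every reachable $C$. In particular, $\rho(p)=p$.

*Step 3: identify the range.* Let $p$ be in the model and let $h$ be arbitrary. For small $|t|$, the functions $\hat q_C$ computed from $p+th$ are positive, by Step 2 and continuity. By Step 1, $t\mapsto\rho(p+th)$ is a path in the model through $p$. Hence the range of $R_p$ lies in $\mathcal T_P$.

Conversely, every model path satisfies $\rho(p_t)=p_t$. Differentiating shows that $R_p$ fixes its score. ∎

The next lemma supplies pointwise control. It adds an atom at the point of interest and shows that $M_p$ remains a contraction.

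**Lemma A.1 (Contraction with an added atom).** *There are $\eta=1/K$ and $\varepsilon=1/K\le1/2$ with the following property. For $p\in\mathcal P_B$ and $x\in\mathcal X$, put*

$$\nu=\bigotimes_v\nu_v,\qquad \nu_v=(1-\varepsilon)\mu_v+\varepsilon\delta_{x_v},\qquad \|h\|_x^2=\int h^2p\,d\nu .$$

*Then, for every $h$,*

$$\|M_ph\|_x\le(1-\eta/3)\|h\|_x,\qquad |h(x)|\le K\|h\|_x .$$

**Proof.**

*Step 1: change the integration operators.* Let $E_v^\nu$ integrate out $x_v$ under $\nu_v$. Obtain $A^\nu$ from $A_p$ by replacing each operator factor $E_v$ by $E_v^\nu$. The multipliers are left unchanged.

Each $E_v^\nu$ is a self-adjoint contraction on $L_2(\nu)$. Thus reversing words still gives adjoints, and $A^\nu$ is skew-adjoint in $L_2(p\nu)$. Its norm there is at most a number $a=K$ that does not depend on $x$ or $\varepsilon$.

Put $\eta=1/(1+a^2)$ and $M^\nu=(1-\eta)I+\eta A^\nu$. Skew-adjointness gives

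$$\|M^\nu h\|_x^2=(1-\eta)^2\|h\|_x^2+\eta^2\|A^\nu h\|_x^2\le(1-\eta)\|h\|_x^2 .$$

*Step 2: change them back.* Since $\mu_v\le2\nu_v$, the operator $E_v$ has norm at most $\sqrt2$ on $L_2(\nu)$. Substitution of the value $x_v$ has norm at most $\varepsilon^{-1/2}$ there. The difference $E_v^\nu-E_v$ is $\varepsilon$ times the difference of these two operators, so its norm is at most $2\sqrt\varepsilon$.

Replacing the factors one at a time gives $\|(M_p-M^\nu)h\|_x\le K\sqrt\varepsilon\,\|h\|_x$. Choose $\varepsilon$ so that $K\sqrt\varepsilon\le\eta/6$. Since $\sqrt{1-\eta}\le1-\eta/2$, the first claim follows.

*Step 3: evaluate at the atom.* The point $x$ has mass at least $\varepsilon^{|V|}/B$ under $p\nu$. This proves the second claim. ∎

**Proof of Theorem 3.2.** Lemma A.1 gives, for every $x$,

$$|M_p^jh(x)|\le K(1-\eta/3)^j\|h\|_x\le K\theta^j\|h\|_\infty .$$

Since $I-M_p=\eta(I-A_p)$, the series converges to $(I-A_p)^{-1}$.

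On the model, Proposition 3.1 gives $R_p\Pi_P=\Pi_P$ and $\Pi_PR_p=R_p$. Taking adjoints in the second identity gives $R_p^*\Pi_P=R_p^*$. Therefore

$$(I-A_p)\Pi_P=\Pi_P-R_p\Pi_P+R_p^*\Pi_P=R_p^*,$$

which is (3.2). ∎

### A.3. Proofs in Section 4

We use one fact about random truncation twice. Let $0<\vartheta<1$, and suppose that $(\mathbb EZ_j^2)^{1/2}\le\alpha\vartheta^j$. Let $J$ be independent of the $Z_j$, with $\operatorname{pr}(J\ge j)=\vartheta^j$. Then $Z=\sum_{j=0}^J\vartheta^{-j}Z_j$ satisfies

$$\mathbb EZ=\sum_{j\ge0}\mathbb EZ_j,\qquad (\mathbb EZ^2)^{1/2}\le\frac{\alpha}{1-\sqrt\vartheta}. \tag{A.1}$$

Indeed, the term $\vartheta^{-j}Z_j\mathbf 1\{J\ge j\}$ has mean $\mathbb EZ_j$ and root mean square at most $\alpha\vartheta^{j/2}$.

**Proof of Lemma 4.2.** For a sum or product, combine independent runs. For $E_vh$, replace $x_v$ by a draw from $\mu_v$ and run the routine for $h$.

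For the reciprocal, let $1/\beta\le h\le\beta$ with $\beta=K$. Put $r=1-h(x)/\beta$, so that $0\le r\le1-\beta^{-2}$. Averaging $K$ runs gives an unbiased estimate of $r$ with standard deviation at most $\beta^{-2}/2$. Its root mean square is then at most $\vartheta:=1-\beta^{-2}/2$.

Let $\hat r_1,\hat r_2,\ldots$ be independent copies of this estimate. Apply (A.1) to $Z_j=\beta^{-1}\hat r_1\cdots\hat r_j$. The result has mean $\beta^{-1}\sum_jr^j=1/h(x)$ and second moment at most $K$. It uses $J$ copies, and $\mathbb EJ\le2\beta^2$.

Induction on the formula proves the assertion about expressions. ∎

**Proof of Theorem 4.3.** Fix $x$, and take $\nu$ and $\|\cdot\|_x$ from Lemma A.1. For the analysis, regard all random copies and random functions as defined on the whole of $\mathcal X$. The algorithm generates only the values it needs.

*Step 1: one factor.* Let $\widehat E_v$ be an average over $m$ draws from $\mu_v$. For a fixed function $f$,

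$$\mathbb E\int\{(\widehat E_v-E_v)f\}^2\,d\nu\le\frac1m\int E_v(f^2)\,d\nu\le\frac2m\int f^2\,d\nu .$$

For a randomized multiplier, $\mathbb E\int(\hat w-w)^2f^2\,d\nu\le m^{-1}\int f^2\,d\nu$. Thus each factor $F$ of a word and its random version $\widehat F$ satisfy

$$\mathbb E\widehat F=F,\qquad \mathbb E\|(\widehat F-F)f\|_x^2\le\frac Km\|f\|_x^2,\qquad \mathbb E\|\widehat Ff\|_x^2\le K\|f\|_x^2 .$$

*Step 2: one random copy.* The factors are independent, so $\mathbb E\widehat M=M_p$. For a word $F_1\cdots F_k$, write

$$\widehat F_1\cdots\widehat F_k-F_1\cdots F_k=\sum_{i=1}^k\widehat F_1\cdots\widehat F_{i-1}(\widehat F_i-F_i)F_{i+1}\cdots F_k .$$

Apply Step 1 to each factor, conditionally on the factors to its right. The number and length of the words depend only on $\mathcal G$. Hence $\mathbb E\|(\widehat M-M_p)f\|_x^2\le(K/m)\|f\|_x^2$.

Unbiasedness and Lemma A.1 now give

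$$\mathbb E\|\widehat Mf\|_x^2=\|M_pf\|_x^2+\mathbb E\|(\widehat M-M_p)f\|_x^2\le\Big\{(1-\eta/3)^2+\frac Km\Big\}\|f\|_x^2 .$$

Choose $m\ge12K/\eta$. The last factor is then at most $\theta^2$. This choice does not depend on $x$.

*Step 3: mean and variance.* The function $h_0=\hat h$ has mean $h$ and satisfies $\mathbb E\|h_0\|_x^2\le K$. Each $\widehat M_j$ is independent of $h_{j-1}$. By Step 2,

$$\mathbb Eh_j=M_p^jh,\qquad \mathbb E\|h_j\|_x^2\le K\theta^{2j}.$$

The second claim of Lemma A.1 gives $\mathbb Eh_j(x)^2\le K\theta^{2j}$. By (A.1) and Theorem 3.2, the output has mean $(I-A_p)^{-1}h(x)$ and second moment at most $K$.

*Step 4: cost.* Given $J$, each set $\mathcal Y_v$ has at most $K(1+J)$ elements. Every randomized factor maps functions on $\mathcal Y$ to functions on $\mathcal Y$. It does so at expected cost at most $Km$ per point, and at most $KJ$ factors are applied.

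The conditional expected cost is therefore at most $K(1+J)^{|V|+1}$, including the removal of repeated states from the sets $\mathcal Y_v$. The variable $J$ is geometric with mean at most $4/\eta$. Its moment of order $|V|+1$ is thus at most $K$. This proves part 1.

*Step 5: the projection.* The functions $R_p^*f$ and $R_p^*\gamma_p$ are expressions, so they are simulable by Lemma 4.2. Part 2 follows from part 1 and (3.2). ∎

**Proof of Corollary 4.4.** By Theorem 4.3 and Lemma 4.2, the constant $E_V\{p(\phi_P^{\rm eff})^2\}$ is simulable. Average $K\delta^{-2}$ runs and apply Chebyshev's inequality. ∎

### A.4. Proofs in Section 5

**Proof of Theorem 5.1.** The cost bound follows from simulability. Theorem 3.2 and Lemma 2.2 bound $u_p$, $\lambda_p$ and $\phi_p$ by $K$ in supremum norm, for every $p\in\mathcal P_B$.

At $p_0$, formula (3.2) gives $u_{p_0}=\phi_{P_0}^{\rm eff}$. Thus $\lambda_{p_0}$ is orthogonal to $\mathcal T_{P_0}$, the range of $R_{p_0}$. Consequently $R_{p_0}^*\lambda_{p_0}=0$ and $\phi_{p_0}=\phi_{P_0}^{\rm eff}$.

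*Step 1: bias.* Hold $\lambda=\lambda_{\hat p}$ fixed, and define

$$F(p)=\int\big[\psi_p-\lambda\{p-\rho(p)\}\big]\,d\mu .$$

Proposition 3.1 gives $F(p_0)=\Psi(P_0)$. The gradient of $F$ at $\hat p$ is $\gamma_{\hat p}-\lambda+R_{\hat p}^*\lambda=\phi_{\hat p}$. Therefore

$$b_{\hat p}+P_0\phi_{\hat p}-\Psi(P_0)=F(\hat p)+\mathbb DF_{\hat p}[p_0-\hat p]-F(p_0).$$

By Lemma 2.2 and $\|\lambda\|_\infty\le K$, this is at most $K\Delta^2$ in absolute value.

*Step 2: stability.* The definition of $u_p$ gives

$$(I-A_{\hat p})(u_{\hat p}-u_{p_0})=R_{\hat p}^*\gamma_{\hat p}-R_{p_0}^*\gamma_{p_0}+(A_{\hat p}-A_{p_0})u_{p_0}.$$

By Lemma 2.2, the right side has $L_2(\mu)$ norm at most $K\Delta$. Since $A_{\hat p}$ is skew-adjoint, $(I-A_{\hat p})^{-1}$ has norm at most one on $L_2(\hat p\mu)$. Its norm on $L_2(\mu)$ is thus at most $B$.

It follows that $\|u_{\hat p}-u_{p_0}\|_2\le K\Delta$. One more application of Lemma 2.2 gives $\|\phi_{\hat p}-\phi_{p_0}\|_2\le K\Delta$.

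*Step 3: combine the errors.* Since $P_0\phi_{p_0}=0$,

$$\widehat\Psi-\Psi(P_0)-\mathbb P_n\phi_{p_0}=\{b_{\hat p}+P_0\phi_{\hat p}-\Psi(P_0)\}+(\mathbb P_n-P_0)(\phi_{\hat p}-\phi_{p_0})+\frac1n\sum_i\xi_i ,$$

where $\xi_i=Y_i-b_{\hat p}-\phi_{\hat p}(X_i)$. Given the data, the $\xi_i$ are independent and centered, with variance at most $K/L$. The three terms have mean squares at most $K\Delta^4$, $K\Delta^2/n$ and $K/(nL)$. ∎

**Proof of Corollary 5.2.** Apply (5.1) to each half, conditionally on the other half. Conditional Markov inequalities give the expansion.

The same proof shows that $Y_i-\Psi(P_0)-\phi_{p_0}(X_i)$ has conditional mean square at most $K(\Delta^2+1/L)$. The variables $\phi_{p_0}(X_i)$ are bounded by $K$ uniformly in $n$. These two facts give consistency of the sample variance. The uniform bound also gives the Lindeberg condition. ∎

### A.5. Proofs in Section 6

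We use the following theorem of Cai and Furst [9], which rests on Barrington's construction [4]. For every language in PSPACE and every input string, there are permutations $\pi_0,\ldots,\pi_{L-1}$ of $\{1,\ldots,5\}$ with these properties:

- $L$ is a power of two, and $\log_2L$ is polynomial in the length of the input;
- $\pi_i$ is computable in polynomial time from the input and $i$;
- the composition $\pi_{L-1}\circ\cdots\circ\pi_0$ is a five-cycle if the input is in the language, and the identity otherwise.

**Proof of Theorem 6.1.**

*Step 1: the law.* Take any $L$ permutations whose composition is a five-cycle or the identity. Precede them by $15L$ identity permutations, and relabel the sequence $\pi_0,\ldots,\pi_{16L-1}$. On $\mathcal Z=\mathbb Z_{16L}\times\{1,\ldots,5\}$, define a permutation $\tau$ and a function $\chi$ by

$$\tau(i,r)=(i+1,\pi_i(r)),\qquad \chi(i,r)=\mathbf 1\{i<15L\}\big(\mathbf 1\{r=1\}-\mathbf 1\{r=2\}\big).$$

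Let $\mathcal X_2=\mathcal Z$ and $\mathcal X_4=\mathcal Z\times\{0,1\}$. Put

$$\ell_0(z,e)=z,\qquad \ell_1(z,e)=\tau^e(z),\qquad g(z,e)=(-1)^e\chi(z).$$

Let $X_1$, $X_3$ and $X_4$ be independent and uniform. With probability $1-\epsilon$, set $X_2=\ell_{X_1}(X_4)$. Otherwise draw $X_2$ uniformly. Here $\epsilon=2^{-25}L^{-2}$.

This is a hidden-variable law for $\mathcal G_\star$, with the hidden parent of $X_2$ and $X_4$ equal to $X_4$. Its density is

$$p=\epsilon+(1-\epsilon)|\mathcal Z|\,\mathbf 1\{x_2=\ell_{x_1}(x_4)\}.$$

Since $|\mathcal Z|=80L$, we have $P\in\mathcal N_B(\mathcal G_\star)$ with $B=1/\epsilon$. Also $\mathbb Eg=0$ and $\mathbb Eg^2=3/8$.

Each map $\ell_a$ is two-to-one, and its fibres are computed from $\tau^{-1}$. All margins and conditional laws therefore have the computability stated in part (a).

*Step 2: a five-cycle gives a small bound.* Let functions $h_{ac}$, for $a,c\in\{0,1\}$, satisfy $h_{0c}+h_{1c}=g\,\mathbf 1\{c=0\}$. By the Verma constraint, the target equals

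$$\sum_{a,c}\sum_{x_2}\operatorname{pr}(x_2\mid X_1=a)\,m_{ac}(x_2),\qquad m_{ac}(x_2)=\mathbb E\{h_{ac}(X_4)\mid X_1=a,X_2=x_2,X_3=c\},$$

throughout the model. Put $m_a=m_{a0}+m_{a1}$. At our law, differentiating this formula gives the influence function

$$2\big[m_{X_1}(X_2)-\mathbb E\{m_{X_1}(X_2)\mid X_1\}\big]+4\big\{h_{X_1X_3}(X_4)-m_{X_1X_3}(X_2)\big\}.$$

Its variance is an upper bound for $\sigma^2(P)$.

Choose $h_{ac}=g/4+(-1)^ck_a/2$, where $k_0+k_1=g$. The two displayed terms are orthogonal, and $X_3$ is independent of the other variables. The variance is therefore

$$\operatorname{var}g+2\sum_{a=0}^1\mathbb E\big[\operatorname{var}\{k_a(X_4)\mid X_1,X_2\}\,\big|\,X_1=a\big]. \tag{A.2}$$

If the composition is a five-cycle, $\tau$ has a single orbit. Since $\chi$ sums to zero, there is a function $\beta_1$ with

$$\beta_1(z)-\beta_1(\tau z)=2\chi(z),\qquad |\beta_1|\le160L .$$

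Put $\beta_0=\chi-\beta_1$ and $k_a=\beta_a\circ\ell_a$. Checking $e=0$ and $e=1$ shows that $k_0+k_1=g$.

Given $X_1=a$, we have $k_a(X_4)=\beta_a(X_2)$ except with probability at most $\epsilon$. Hence (A.2) is at most $3/8+4\epsilon(322L)^2<0.4$.

*Step 3: the identity gives a large bound.* In this case $\tau$ has five orbits of equal length. Let $\omega(z)$ be the average of $\chi$ over the orbit of $z$. It equals $\pm15/16$ on two orbits and zero on the others, so $\mathbb E\omega^2=45/128$.

Put $w(z,e)=(-1)^e\omega(z)$. Because $\omega\circ\tau=\omega$, the function $w$ sums to zero on every fibre of $\ell_0$ and of $\ell_1$. Thus $E_4(pw)=0$.

Define

$$s=g(x_4)+(-1)^{x_3}w(x_4),\qquad p_t=p(1+ts).$$

Then $E_4p_t$ does not depend on $x_3$, and $E_2p_t=1+ts$ does not depend on $x_1$. Also $E_2E_4p_t=1$. For small $|t|$, the density $p_t$ therefore lies in the model, with $q_{\{1\}}=q_{\{3\}}=1$ and $q_{\{2,4\}}=p_t$.

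Along this path the target has derivative $\mathbb Eg(g+w)=3/8+45/128$. The second moment $\mathbb Es^2$ has the same value. The Cauchy–Schwarz inequality gives $\sigma^2(P)\ge93/128>0.7$.

*Step 4: completeness.* Steps 1–3 and the Cai–Furst theorem reduce every PSPACE language to the gap problem in polynomial time.

For membership, apply (3.2) to the full table, whose size is at most exponential in the input. The calculation consists of a fixed number of entrywise operations, iterated sums, matrix products and matrix inversions over the rationals. Each can be done in space polylogarithmic in the size of its input [8]. So can their composition, which gives polynomial space. This proves (a).

*Step 5: the number of evaluations.* Compare the instance in which all $L$ permutations are the identity with the $L$ instances in which exactly one of them, $\pi_i$, is a fixed five-cycle. The function $g$ is the same in all of them.

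An evaluation of $p$ distinguishes instance $i$ from the identity instance only if the first component of $z$ in $x_4=(z,e)$ equals $i$. The same holds for a draw from $P$, when the draws are coupled through $X_1,X_3,X_4$ and the noise.

Suppose the algorithm makes $T$ evaluations and draws in expectation on the identity instance. For a uniformly chosen $i$, the two runs then differ with probability at most $T/L$. Success probability $3/4$ on every instance requires $T/L\ge1/2$. This proves (b). ∎

**Proof of Theorem 6.2.**

*Step 1: the tangent space.* Let $\mathcal H_C$ be the range of $E_{V\setminus C}\prod_{v\in C}(I-E_v)$. These spaces are mutually orthogonal in $L_2(\mu)$. In a bidirected graph every set is reachable and $q_C=E_{V\setminus C}p$; compare [11].

If $C$ is nonempty and connected and $h\in\mathcal H_C$, then $1+th$ satisfies (K0)–(K2) for small $|t|$. Hence $\mathcal H_C\subseteq\mathcal T_P$ at the uniform law.

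If $C$ is disconnected, differentiating (K1) at $p=1$ gives $E_{V\setminus C}s=\sum_DE_{V\setminus D}s$ for every score $s$. Each summand is free of some variable of $C$. Hence $\mathcal H_C\perp\mathcal T_P$.

*Step 2: the graph.* Take vertices $u_{j,r}$ and $v_{j,b,r}$, for $j\in\mathbb Z_k$ and $b,r\in\mathbb Z_2$. Join $v_{j,b,r}$ to $u_{j,r}$ and to $u_{j+1,r+b}$. There are $6k$ vertices, each of degree at most four.

For $\mathbf b\in\mathbb Z_2^k$, let $C_{\mathbf b}$ contain every $u_{j,r}$ and the vertices $v_{j,b_j,r}$. One trip around the index $j$ changes $r$ by $\sum_jb_j$. Thus $C_{\mathbf b}$ is a single cycle if this sum is odd, and two disjoint cycles if it is even.

*Step 3: two random outcome functions.* Let $\kappa(y,y')$ equal $1$ if $y=y'$, and $-1/2$ otherwise. Let the $f_{\mathbf b}$ be independent centered Gaussian functions with covariances $\prod_{v\in C_{\mathbf b}}\kappa(x_v,x_v')$. Each $f_{\mathbf b}$ is an isotropic Gaussian element of $\mathcal H_{C_{\mathbf b}}$, with variance one at every point.

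For $\iota\in\mathbb Z_2$, put

$$f=2^{-(k-1)/2}\sum_{\mathbf b:\ \sum_jb_j=\iota}f_{\mathbf b},\qquad F=f+0.01\,\zeta .$$

Here $\zeta$ has independent standard normal values. Let $5g$ be $F$ clipped to $[-5,5]$.

By Steps 1–2, $\Pi_Pf=f$ when $\iota=1$, and $\Pi_Pf=0$ when $\iota=0$. The quantity $\|f\|_2^2$ is an average of $2^{5k-1}$ independent $\chi_1^2$ variables. A Gaussian tail bound gives $\mathbb E\|5g-f\|_2^2<10^{-3}$.

For large $k$, we therefore have $\|f\|_2\ge0.9$ and $\|5g-f\|_2\le0.2$ with probability at least $0.95$. On this event, $\sigma^2(P)=\|\Pi_Pg\|_2^2$ is at least $0.0196$ when $\iota=1$, and at most $0.0016$ when $\iota=0$. An algorithm as in the theorem thus determines $\iota$ with probability at least $0.7$ under each hypothesis.

*Step 4: the covariances are close.* Fix two points. Let $t_j(b)$ be the product of $\kappa$ over the two vertices $v_{j,b,0}$ and $v_{j,b,1}$. Then $t_j(b)\in\{1,-1/2,1/4\}$.

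The covariances of $F$ under the two hypotheses differ at these points by at most

$$2^{1-k}\prod_j|t_j(0)-t_j(1)|\le2(3/4)^k=:\Delta_k .$$

*Step 5: adaptive evaluations cannot separate them.* Give the algorithm access to the unclipped function $F$, and fix its random bits. We may assume that it evaluates exactly $Q\le1.1^k$ distinct points.

A vector $y$ of answers determines the sequence of points. Under hypothesis $\iota$, the density of the answers at $y$ is the centered Gaussian density with covariance $\Sigma_\iota$, the covariance of $F$ at those points. This follows by multiplying the successive conditional densities.

Both matrices have smallest eigenvalue at least $10^{-4}$, and $\|\Sigma_0-\Sigma_1\|_{\rm op}\le Q\Delta_k$. The absolute log likelihood ratio is therefore at most

$$10^4Q^2\Delta_k+10^8Q\Delta_k\sum_{i=1}^Qy_i^2 .$$

A union bound over the $3^{6k}$ points shows that $\max F^2\le20k$ with probability tending to one under both hypotheses. On the corresponding answers, the last display is $O(kQ^2\Delta_k)$. This tends to zero, because $1.1^2\cdot3/4<1$.

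The total variation distance between the two laws of the answers thus tends to zero, uniformly over the random bits. For large $k$, this contradicts Step 3. ∎
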